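# The price of dichotomization for classification with a latent differential network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two groups follow latent Gaussian copula models in dimension $p$, and their latent precision matrices differ in at most $s$ upper triangular entries. We ask how many observations are needed to predict the group of a new subject almost as well as the Bayes rule. We assume that the latent spectra are bounded above and below, the thresholds are bounded, the group differences are bounded in Euclidean norm, and continuous variables have the same margins in both groups. The individual networks may be dense.

For continuous data and fixed $s$, a sample size polylogarithmic in $p$ suffices. If $p\ge4$, $s\ge2$ and at least three variables are binary, the minimax excess misclassification risk is $\min\{1,\sqrt{(p+s)/n}\}$ up to logarithmic factors. The term $p$ remains even when the differential network is known. The upper bound comes from a method that simulates latent conditional distributions from a nearly linear number of binary observations, although the model has order $p^2$ parameters. Part A states the results and Part B proves them.

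# Part A: Theoretical analysis

He et al. (2018) showed, under sparsity and incoherence conditions, that a latent differential network can be estimated at the same rate from continuous, binary and mixed data, even when the individual networks have hubs. A natural use of such a network is diagnosis. We show that the three data types are not equivalent for this purpose, and we determine the cost of binary measurement.

A subject belongs to group $Y\in\{1,2\}$ with equal probabilities. Given $Y=y$, the latent vector is $Z\sim N(0,\Sigma^y)$, where $\Sigma^y$ is a $p\times p$ correlation matrix. We observe
$$X_j=I(Z_j>\Lambda^y_j)\quad(j\le p_1),\qquad X_j=g_j(Z_j)\quad(j>p_1).$$
The thresholds $\Lambda_j^y$ and the strictly increasing functions $g_j$ are unknown. The training data are $n\ge2$ independent observations from each group. Write $\Omega^y=(\Sigma^y)^{-1}$ and $\Delta=\Omega^2-\Omega^1$. For a known constant $M\ge2$ we impose three conditions.

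**(C1)** $\Delta$ has at most $s$ nonzero entries on or above the diagonal, $\|\Delta\|_F\le M$, and $|\Lambda^1-\Lambda^2|_2\le M$.

**(C2)** The eigenvalues of $\Sigma^1$ and $\Sigma^2$ lie in $[1/M,M]$.

**(C3)** $|\Lambda_j^y|\le M$ for all $j$ and $y$.

Let $\eta(x)=P(Y=2\mid X=x)$. For an estimate $\hat\eta$ and a classifier $\hat Y$, define
$$\mathcal R(\hat\eta)=E\{\hat\eta(X)-\eta(X)\}^2,\qquad \mathcal E(\hat Y)=P(\hat Y\ne Y)-E\min\{\eta(X),1-\eta(X)\}.$$
These average over the training data, the new subject and any internal randomization. Their minimax values under (C1)–(C3) are denoted by $\mathcal R^*$ and $\mathcal E^*$. Thresholding $\hat\eta$ at $1/2$ gives excess risk at most $2E|\hat\eta-\eta|$, so
$$\mathcal E^*\le2\sqrt{\mathcal R^*}.\tag{0}$$

Throughout, $\ell=\log(np)$. The norms $|\cdot|_q$ are entrywise, $|\cdot|=|\cdot|_2$ for vectors, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Euclidean norm of a matrix or tensor. We write $|z|_S^2=z^\top Sz$, and use $\phi,\Phi$ for the standard normal density and distribution function. Unless stated otherwise, the positive constants $c,C$ depend only on $M$.

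## 1 Classification in the Gaussian copula model

We begin with a benchmark.

**Theorem 1.1.** Assume (C1)–(C3), and let $C_s$ depend on $M$ and $s$. For every $p_1$ there is an estimator with $\|\tilde\Delta-\Delta\|_F\le C_s\sqrt{\ell/n}$ with probability at least $1-1/n$. If $p_1=0$, then $\mathcal R^*\le C_s\ell^3/n$.

This result is of a familiar kind, and is included for comparison. Direct estimation of $\Delta$ is due to Zhao et al. (2014). Sparse quadratic discriminant analysis for Gaussian data was studied by Jiang et al. (2018) and Cai and Zhang (2021), and copula discriminant analysis by Han et al. (2013).

## 2 Classification in the latent Gaussian copula model for binary data

The main result gives the minimax rates when every variable is binary.

**Theorem 2.1.** Let $p_1=p\ge4$ and $2\le s\le p(p+1)/2$. Under (C1)–(C3),
$$c\min\Big\{1,\frac{p+s}{n}\Big\}\ \le\ (\mathcal E^*)^2\ \le\ 4\mathcal R^*\ \le\ C\min\Big\{1,\frac{p\ell^{11}+s\ell}{n}\Big\}.\tag{1}$$
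The procedure attaining the upper bound does not use $s$.

For fixed $s$, the network can thus be learned from order $\log p$ binary observations, while diagnosis takes order $p$, up to logarithms. Without sparsity of $\Delta$, diagnosis takes order $p^2$.

Hubs cause the term $p$. Dichotomizing an endpoint of a changed edge hides its magnitude. The neighbours of that endpoint reveal part of the lost information, so the Bayes rule uses them even if none of their own edges has changed.

The upper bound is the harder half. The Bayes rule compares two $p$-dimensional orthant probabilities, which depend on all the latent correlations. Estimating the two laws in total variation would suffice, but (1) with $s\asymp p^2$ shows that this takes order $p^2$ observations. The closest earlier classifier we know is that of Chung et al. (2022) for zero-inflated data. It integrates over unobserved latent coordinates, and its theory concerns a sparse latent discriminant direction. We know of no earlier guarantee against the Bayes rule for binary data with dense latent networks and $n\ll p^2$.

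Our method also applies to prediction within one population, with no sparsity assumption.

**Theorem 2.2.** Consider $n$ observations from one binary population satisfying (C2) and (C3). For any given $O\subset\{1,\dots,p\}$ and $\varphi:\{0,1\}^p\to[0,1]$, the regression function $E\{\varphi(X)\mid X_O\}$ can be estimated with mean squared error at most $Cp\ell^{11}/n$.

Both upper bounds rest on the next theorem. Let $B$ be a thresholded Gaussian vector and $B'$ an independent copy. Put
$$V=(B-B')/\sqrt2,\qquad \Gamma=EVV^\top=\operatorname{Cov}(B).$$

**Theorem 2.3.** Let $\kappa\ge2$ and $b\ge p$. Let $D$ be a known diagonal matrix with $\|D\|\le\kappa$, let $R$ be a known symmetric matrix, and set $\bar\Sigma=D\Gamma D-R$. For $i=1,\dots,L$, consider the law
$$\pi_i(dz)\propto\exp\{-\tfrac12z^\top(\bar\Sigma^{-1}+A_i)z+h_i^\top z\}\,I(z\in K_i)\,dz.$$
Here the symmetric matrix $A_i$, the vector $h_i$ and the closed convex set $K_i$ are known, and $dz$ is Lebesgue measure on the affine hull of $K_i$. Suppose that $|h_i|^2+\operatorname{dist}(0,K_i)^2\le b$. Suppose also that the latent covariance of $B$, the matrix $\bar\Sigma$ and all $\bar\Sigma^{-1}+A_i$ have spectra in $[1/\kappa,\kappa]$.

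Then a randomized procedure, given $N\ge3$ independent copies of $V$ but not $\Gamma$, outputs $L$ vectors whose joint law is within
$$C_\kappa\, bL\log^8N/N$$
of $\pi_1\otimes\dots\otimes\pi_L$ in total variation.

The output law is averaged over the data, which is why far fewer than $p^2$ observations can suffice. A Gibbs sampler for $\pi_i$ must inject Gaussian noise at each step, and we let the estimation error supply part of that noise.

Treating minibatch error as injected noise is an idea from stochastic gradient sampling (Ahn et al., 2012; Das et al., 2023). That sampling can be cheaper than learning is the theme of Axelrod et al. (2020). The Gibbs sampler uses the classical Hubbard–Stratonovich augmentation (see Martens and Sutskever, 2010). The new step is to cancel the unknown, dense covariance of the estimation error accurately enough for a total variation bound.

## 3 Classification in the latent Gaussian copula model for mixed data

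Three binary variables already incur the full cost.

**Theorem 3.1.** Under (C1)–(C3), the upper bound in (1) holds for every $0\le p_1\le p$. The lower bound holds if $p_1\ge3$, $p\ge4$ and $2\le s\le p(p+1)/2$. In that case the bound $\mathcal E^*\ge c\min\{1,\sqrt{p/n}\}$ remains true when $\Delta$, the thresholds, the functions $g_j$ and the latent training vectors are all revealed.

**Remark 3.2.** The last assertion is proved with two changed edges, zero thresholds and correlations at most $1/10$ in absolute value. These models also satisfy the incoherence condition of He et al. (2018). We have not optimized the logarithmic factor in (1), and we do not know whether one is needed.

# Part B: Proofs of the main theorems

We first collect six lemmas.

**Lemma 4.1.** If the latent covariance of $B$ has spectrum in $[1/M,M]$, then $Ee^{u^\top V}\le e^{C|u|^2}$ for all $u$. Consequently $\|\Gamma\|\le C$, and $E\exp(c|U^\top V|^2/\|U\|_F^2)\le2$ for every matrix $U\ne0$. For every tensor-valued function $H$ of $V$,
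$$\|E[(V^{\otimes2}-\Gamma)\otimes H]\|_F^2\le CE\|H\|_F^2,\qquad \|E[V^{\otimes3}\otimes H]\|_F^2\le Cp\,E\|H\|_F^2.\tag{2}$$

*Proof.* We use the smoothing argument of Barber and Kolar (2018); see also Zou and Vershynin (2026). Write $Z=W+M^{-1/2}G$, with $G$ standard Gaussian and independent of the Gaussian vector $W$. Given $W$, the $B_j$ are independent, and $P(B_j=1\mid W)$ is a $C$-Lipschitz function of $W_j$. Hoeffding's lemma given $W$, followed by Gaussian concentration in $W$, proves the first claim. The bound for $U$ follows by Jensen's inequality over its columns.

For $f$ on $\{0,1\}^p$, let $\partial_jf$ be its difference in coordinate $j$. Then $|\partial E(f\mid W)/\partial W_j|\le C|E(\partial_jf\mid W)|$. The Efron–Stein and Gaussian Poincaré inequalities give
$$\operatorname{Var}f(B)\le C\sum_jE\{\partial_jf(B)\}^2.$$
The same inequality holds for the pair $(B,B')$.

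Let $A$ and $T$ be symmetric tensors of orders two and three, and let $T_j$ be the $j$th slice of $T$. Flipping $B_j$ or $B'_j$ changes $\langle A,V^{\otimes2}\rangle$ by at most $C(|(AV)_j|+|A_{jj}|)$. Since $|V|^2\le p$, it changes $\langle T,V^{\otimes3}\rangle$ by at most $C(\sqrt p\,|T_jV|+\|T_j\|_F)$. As $V$ is symmetrically distributed, we obtain
$$\operatorname{Var}\langle A,V^{\otimes2}\rangle\le C\|A\|_F^2,\qquad E\langle T,V^{\otimes3}\rangle^2\le Cp\|T\|_F^2.$$
Duality and Cauchy–Schwarz give (2) for scalar $H$. Now sum over the entries of $H$. □

An *$(F,S)$-query* takes $U\in\mathbb R^{p\times L}$ and returns $FU$ plus a matrix with independent $N(0,S)$ columns. A simulation of it has *accuracy* $\alpha$ if, for every $U$, its total variation error is at most $\alpha(pL+\|U\|_F^2)$.

We will repeatedly replace steps of a random procedure by simulations that use fresh randomness. By stepwise coupling, the resulting error is at most the sum of the expected one-step errors, with the inputs distributed as in the exact procedure.

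**Lemma 4.2.** In the setting of Lemma 4.1, a $(\Gamma,I+\Gamma)$-query can be simulated with accuracy $C/m$ from $3m$ copies of $V$.

*Proof.* Put $\delta=(pL+\|U\|_F^2)/m$. We may assume that $\delta$ is below a small constant, so that $\Theta_0=I_L-U^\top\Gamma U/m\succeq0$.

Let $\tilde\Gamma$ be the average of $VV^\top$ over the first $m$ copies, and let $\Theta$ be the positive part of $I_L-U^\top\tilde\Gamma U/m$. Then $0\preceq\Theta\preceq I$. Taking the positive part is a Frobenius contraction, so
$$E\|\Theta-\Theta_0\|_F^2\le E|U^\top V|^4/m^3\le C\delta^2/m.\tag{3}$$

Condition on $\Theta$. With a fresh $V$ and an independent uniform $\varepsilon\in\{\pm1\}^L$, define
$$x=U^\top V/m,\qquad w=x+\Theta^{1/2}\varepsilon/\sqrt m,\qquad \zeta=Vw^\top.$$
Output a standard Gaussian matrix $G$ plus the sum of a Poisson($m$) number of independent copies of $\zeta$. That number exceeds $2m$ with probability at most $1/m\le\delta$, so we may ignore the limit on the supply of copies.

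For $0\le t\le1$, consider the independent sum of $G$, a Poisson($tm$) sum of copies of $\zeta$, and a Gaussian matrix with mean $(1-t)\Gamma U$ and covariance $(1-t)\Gamma\otimes I_L$. This is the exact query at $t=0$ and our output at $t=1$. Write $\phi$ for the standard density on $\mathbb R^{pL}$. Characteristic functions show that the $t$-derivative of the density is the convolution of a probability measure with
$$\psi(z)=mE\{\phi(z-\zeta)-\phi(z)\}+\langle\Gamma U,\nabla\phi(z)\rangle-\tfrac12\langle\Gamma\otimes I_L,\nabla^2\phi(z)\rangle.$$
The error is therefore at most $\int|\psi|\le(\int\psi^2/\phi)^{1/2}$.

Expand $\phi(z-\zeta)/\phi(z)$ in Hermite polynomials. The linear term cancels because $mE\zeta=\Gamma U$. Hence
$$\int\frac{\psi^2}{\phi}=\tfrac12\|mE\zeta^{\otimes2}-\Gamma\otimes I_L\|_F^2+m^2\sum_{k\ge3}\frac{\|E\zeta^{\otimes k}\|_F^2}{k!}.\tag{4}$$

*Order two.* After reordering indices,
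$$mE\zeta^{\otimes2}-\Gamma\otimes I_L=mE[(V^{\otimes2}-\Gamma)\otimes x^{\otimes2}]+\Gamma\otimes(\Theta-\Theta_0).$$
Lemma 4.1 gives $(E|x|^k)^{1/k}\le C_k\sqrt{\delta/m}$. By (2), the first term has norm at most $C\delta$. By (3) and $\|\Gamma\|_F^2\le Cp\le Cm$, the second has mean square norm at most $C\delta^2$.

*Order three.* We have $\|E(w^{\otimes3}\mid V)\|_F\le|x|^3+3|x|\sqrt L/m$. By (2),
$$m\|E\zeta^{\otimes3}\|_F\le Cm\sqrt p\,\sqrt{\delta L}\,m^{-3/2}\le C\delta.$$

*Higher orders.* For an independent copy $\zeta'$, put $\beta=\langle\zeta,\zeta'\rangle=\langle V,V'\rangle\langle w,w'\rangle$. Then $\|E\zeta^{\otimes k}\|_F^2=E\beta^k$. The vectors $V\in\mathbb R^p$ and $\sqrt m\,w\in\mathbb R^L$ are sub-Gaussian with bounded constants. So the two inner products have $L^{16}$ norms at most $C\sqrt p$ and $C\sqrt L/m$, and $(E\beta^8)^{1/8}\le C\sqrt{pL}/m$.

Also $|\beta|\le p(|x|^2+|x'|^2)+2pL/m$, which gives $Ee^{2|\beta|}\le C$ by Lemma 4.1. Thus
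$$m^2\sum_{k\ge4}E\beta^k/k!\le m^2E(\beta^4e^{|\beta|})\le C(pL/m)^2\le C\delta^2.$$
The expectation of (4) over $\Theta$ is at most $C\delta^2$, as required. □

The next lemma changes both the matrix and the noise covariance of a query.

**Lemma 4.3.** Let $F$ be an unknown symmetric matrix with $\|F\|\le\theta<1$. Let $v,f,g$ be known bounded analytic functions on the unit disc with real Taylor coefficients. Suppose that $v(F)\succeq0$ and $\inf\operatorname{Re}g>0$. Then $k$ independent simulations of the $(F,v(F))$-query with accuracy $\alpha$ yield a simulation of the $(f(F),g(F))$-query with accuracy $C(\theta^k+k^2\alpha)$. Here $C$ depends only on $\theta,v,f,g$.

*Proof.* Take $\gamma^2=c/k$, with $c$ so small that the expression in braces in
$$e(z)=\Big\{g(z)-\gamma^2v(z)\sum_{i<k}z^{2i}\Big\}^{1/2}$$
has positive real part on the disc. By Cauchy's estimate, the Taylor coefficients $e_i$ and $f_i$ are bounded by $C$. They are also real.

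Draw a standard Gaussian matrix $G$, set $U_k=f_kU+e_kG$, and compute
$$U_i=f_iU+e_iG+\gamma\cdot\operatorname{query}(U_{i+1}/\gamma),\qquad i=k-1,\dots,0.$$
With exact queries, $U_0$ is Gaussian with mean $\sum_{i\le k}f_iF^iU$. Its columns are independent, with covariance
$$\Big(\sum_{i\le k}e_iF^i\Big)^2+\gamma^2v(F)\sum_{i<k}F^{2i}.$$
The mean is within $C\theta^k\|U\|_F$ of $f(F)U$. The covariance is within $C\theta^k$ of $g(F)\succeq cI$ in operator norm. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the total variation error by $C\theta^k(pL+\|U\|_F^2)^{1/2}$.

Since $\theta<1$, each exact input satisfies $E\|U_i/\gamma\|_F^2\le Ck(pL+\|U\|_F^2)$. Replacing the $k$ queries by their simulations therefore adds at most $Ck^2\alpha(pL+\|U\|_F^2)$. □

For the next two lemmas, split each training sample into five parts of size $\lfloor n/5\rfloor$. Put $\epsilon=\sqrt{\ell/n}$, and assume that $\epsilon$ is below a small constant.

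Use part one of group 1 to find the sample median of each continuous variable. In parts two, three and five of both groups, dichotomize that variable at this median. Except with probability $2pe^{-cn}$, the resulting latent thresholds lie in $[-1,1]$. Conditionally on part one, these three parts are then binary samples satisfying (C2) and (C3). Call their covariance matrices $\Gamma^y$.

**Lemma 4.4.** The following statements hold together with probability at least $1-1/n$.

(a) Part two yields estimates with $|\hat\Lambda^y-\Lambda^y|_\infty+|\tilde\Sigma^y-\Sigma^y|_\infty\le C\epsilon$.

(b) Suppose that $p\epsilon^2\le c$. Part two yields a diagonal matrix $D^y$ with $\|D^y\|\le C$ and a symmetric matrix $R^y$ such that $\bar\Sigma^y=D^y\Gamma^yD^y-R^y$ satisfies $\|\bar\Sigma^y-\Sigma^y\|_F\le C\sqrt p\,\epsilon$.

(c) Suppose that $p\epsilon^2\le c$. Parts two and three yield symmetric estimates with $\|\hat\Sigma^y-\Sigma^y\|\le C\sqrt p\,\epsilon$ and $\|\hat\Delta-\Delta\|_F\le C\sqrt{p+s}\,\epsilon$.

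*Proof.* (a) This is the argument of Fan et al. (2017). Drop the index $y$. For $j\ne k$ we have $\Gamma_{jk}=\Psi(\Sigma_{jk};\Lambda_j,\Lambda_k)$, where
$$\Psi(\rho;u,v)=\int_0^\rho\phi_2(u,v;t)\,dt$$
and $\phi_2$ is the bivariate normal density. By (C2), $|\Sigma_{jk}|\le1-1/M$. On the resulting compact parameter range, $\Psi$ is smooth and $\partial_\rho\Psi\ge c$. Fit the thresholds to the empirical frequencies, and then the correlations to the empirical covariances, taking the best fit within that range. Hoeffding's inequality proves (a).

(b) Put $r(\rho;u,v)=\Psi(\rho;u,v)/\{\phi(u)\phi(v)\}-\rho$. Define
$$D_{jj}=\frac1{\phi(\hat\Lambda_j)},\qquad R_{jj}=\frac{\Phi(\hat\Lambda_j)\Phi(-\hat\Lambda_j)}{\phi(\hat\Lambda_j)^2}-1,\qquad R_{jk}=r(\tilde\Sigma_{jk};\hat\Lambda_j,\hat\Lambda_k).$$
With the true parameters in place of the estimates, $D\Gamma D-R$ would equal $\Sigma$. Both $r$ and $\partial_\rho r$ vanish at $\rho=0$, so $|\nabla r|\le C|\rho|$. Also $|\Gamma_{jk}|\le C|\Sigma_{jk}|$. For all $j,k$ it follows that
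$$|\bar\Sigma_{jk}-\Sigma_{jk}|\le C(\epsilon|\Sigma_{jk}|+\epsilon^2).$$
Since $\|\Sigma\|_F^2\le Mp$, the squared Frobenius error is at most $C(p\epsilon^2+p^2\epsilon^4)\le Cp\epsilon^2$.

(c) Let $\hat\Gamma^y$ be the average of $VV^\top$ over disjoint pairs from part three. Set $\hat\Sigma^y=D^y\hat\Gamma^yD^y-R^y$ and $E_y=\hat\Sigma^y-\Sigma^y$. Lemma 4.1, Bernstein's inequality and a net of the sphere give $\|E_y\|\le C\sqrt p\,\epsilon$. In particular, $\hat\Sigma^y\succeq cI$.

Following Yuan et al. (2017), let $\hat\Delta$ minimize
$$\tfrac12\operatorname{tr}(A\hat\Sigma^1A\hat\Sigma^2)-\operatorname{tr}\{A(\hat\Sigma^1-\hat\Sigma^2)\}+\lambda|A|_1$$
over symmetric $A$, with $\lambda$ a large multiple of $\epsilon$. Since $\Sigma^1\Delta\Sigma^2=\Sigma^1-\Sigma^2$, the gradient of the smooth part at $\Delta$ is the symmetrization of
$$E_1(\Delta\Sigma^2-I)+(\Sigma^1\Delta+I)E_2+E_1\Delta E_2.$$

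Write $E_y=D^y(\hat\Gamma^y-\Gamma^y)D^y+(\bar\Sigma^y-\Sigma^y)$. By Bernstein's inequality given part two, the first summand contributes at most $\lambda/2$ to each entry of the linear terms. By (b) and (C1), the rest of the gradient has Frobenius norm at most $C\sqrt p\,\epsilon$. Let $H=\hat\Delta-\Delta$, and let $S$ be the support of $\Delta$. Then
$$c\|H\|_F^2\le\tfrac\lambda2|H|_1+C\sqrt p\,\epsilon\|H\|_F+\lambda(|H_S|_1-|H_{S^c}|_1)\le C\sqrt{p+s}\,\epsilon\|H\|_F.\qquad\square$$

**Lemma 4.5.** For $j>p_1$, let $\hat F_j$ be the empirical distribution function from part four of group 1, clipped to $[1/n,1-1/n]$. For the new subject, $\hat Z_j=\Phi^{-1}\{\hat F_j(X_j)\}$ satisfies $\hat Z_j^2\le2\ell$ and $E(\hat Z_j-Z_j)^2\le C\ell^2/n$.

*Proof.* The first claim follows from the clipping. For the second, condition on the uniform variable $u=\Phi(Z_j)$, and by symmetry take $u\le1/2$.

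If $u\ge C\ell/n$, Chernoff's bound puts the empirical value in $[u/2,3u/2]$ except with probability $n^{-2}$. On that interval $(\Phi^{-1})'\le C/u$. The conditional mean squared error is thus at most $C/(nu)+C\ell/n^2$, whose integral is at most $C\ell/n$. Smaller $u$ contribute at most $C\int_0^{C\ell/n}\{\ell+\log(1/u)\}du\le C\ell^2/n$. □

**Lemma 4.6.** Consider models indexed by $v\in\{\pm d^{-1/2}\}^d$ and $0<a\le c$. Suppose that the following two conditions hold.

(i) In each group, a training vector has Kullback–Leibler divergence at most $Ca^2$ from a law that does not depend on $v$.

(ii) There are a set $\mathcal X_0$ of values of $X$, a probability measure $\nu$ on it and a map $T:\mathcal X_0\to\mathbb R^d$, none depending on $v$, with $\int TT^\top d\nu\preceq I$ and $\int|v^\top T|d\nu\ge c$. On $\mathcal X_0$, the signed measure $(2\eta-1)dP_X$ has a $\nu$-density within $Ca^2$ of $a\,v^\top T$ in $L^1(\nu)$.

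Then the minimax excess risk over these models is at least $c'\min\{1,\sqrt{d/n}\}$, for a constant $c'>0$.

*Proof.* Code the classifier as $f=\pm1$, with $+1$ for group 2. Its excess risk is $\frac12E\int\{|2\eta-1|-f(2\eta-1)\}dP_X$, and the integrand is nonnegative. Restricting to $\mathcal X_0$ gives
$$2\mathcal E\ge a\{c-E\langle v,u\rangle\}-2Ca^2,\qquad u=\int fT\,d\nu,\quad|u|\le1.$$

Give $v$ the uniform prior, and let $\mathcal D$ denote the training data. Write $\mathrm I$ for mutual information. Pinsker's inequality and the independence of the $v_j$ give
$$(E\langle v,u\rangle)^2\le E|E(v\mid\mathcal D)|^2\le\frac2d\sum_j\mathrm I(v_j;\mathcal D)\le\frac2d\,\mathrm I(v;\mathcal D)\le\frac{Cna^2}d.$$
Take $a$ to be a small multiple of $\min\{1,\sqrt{d/n}\}$. □

## Proof of Theorem 2.3

Constants in this proof depend on $\kappa$. We use two standard facts about the laws $\nu_u\propto\exp(-\frac12z^\top Sz+u^\top z)$ on a convex set, where $S\succ0$. The first is the inequality of Brascamp and Lieb (1976):
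$$\operatorname{Var}_{\nu_u}f\le E_{\nu_u}|\nabla f|_{S^{-1}}^2.\tag{5}$$
The second is that $\nu_u$ and $\nu_{u'}$ have a coupling with
$$E|Z-Z'|_S^2\le2\,\mathrm{KL}(\nu_{u'}\|\nu_u)\le|u-u'|_{S^{-1}}^2.\tag{6}$$
These are the transportation and logarithmic Sobolev inequalities for strongly log-concave laws (Bobkov and Ledoux, 2000).

*Step 1: an exact chain.* Fix $i$ and drop it from the notation. Put $J=3\kappa I-\bar\Sigma^{-1}$ and $S=3\kappa I+A$. Then $2\kappa I\preceq J\preceq\varrho S$ and $S\preceq4\kappa I$, where $\varrho=1-1/(4\kappa^2)$. Starting from $Z^{(0)}=0$, alternate between the draws
$$H\sim N(JZ^{(t)},J),\qquad Z^{(t+1)}\sim\text{the law on }K\text{ proportional to }e^{-z^\top Sz/2+(h+H)^\top z}.$$
These are the two conditionals of a joint law with marginal $\pi$, so $\pi$ is stationary. The second draw involves only known quantities.

Comparison with the point of $K$ nearest the origin shows that the mode $z^*$ of $\pi$ satisfies $|z^*|^2\le Cb$. Along each ray from $z^*$, the density is $e^{-|z-z^*|^2/(2\kappa)}$ times a nonincreasing function. Hence $E_\pi|Z-z^*|^2\le\kappa p$, and $E_\pi|Z|^2\le Cb$.

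Couple the chain with a stationary copy, using common noise in the first draw and (6) in the second. Since $|Jz|_{S^{-1}}\le\varrho|z|_S$, their mean squared distance after $t$ steps is at most $Cb\varrho^{2t}$. In particular, $E|Z^{(t)}|^2\le Cb$ for all $t$.

The laws $N(Jz,J)$ and $N(Jz',J)$ are within $C|z-z'|$ in total variation. So after $T=\lceil C\log N\rceil$ steps, the chain is within $\sqrt b/N$ of $\pi$. When the $L$ chains run in parallel, each step needs one $(J,J)$-query.

*Step 2: making the noise white.* Choose a constant $c_0\ge2\|\Gamma\|$, and let $k=\lceil C\log N\rceil$ and $m\le N$. Divide the output of Lemma 4.2 by $c_0$. Apply Lemma 4.3 with
$$F=\Gamma/c_0,\qquad v(z)=(1+c_0z)/c_0^2,\qquad f(z)=c_0z,\qquad g(z)=1.$$
This simulates a $(\Gamma,I)$-query with accuracy $Ck^2/m$, from $3mk$ copies of $V$.

Apply that query to $DU$, multiply the result by $D$, subtract $RU$, and add independent $N(0,\kappa^2I-D^2)$ columns. This simulates a $(\bar\Sigma,\kappa^2I)$-query with accuracy $Ck^2/m$.

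*Step 3: inversion.* Put $r=1-1/(2\kappa^2)$ and $F=(I-\bar\Sigma/\kappa)/r$. Then $\|F\|\le(1-\kappa^{-2})/r<1$, and Step 2 supplies $(F,r^{-2}I)$-queries. Take
$$f(z)=g(z)=3\kappa-\frac1{\kappa(1-rz)}.$$
On the unit disc $\operatorname{Re}g\ge\kappa$, and $f(F)=J$. Lemma 4.3 now simulates a $(J,J)$-query with accuracy $Ck^4/m$, from $3mk^2$ copies.

Set $m=\lfloor N/(3Tk^2)\rfloor$; if this is zero, the theorem is trivial. Using fresh copies in each of the $T$ steps, the total error is at most
$$L\sqrt b/N+CTk^4bL/m\le CbL\log^8N/N.\qquad\square$$

## Proof of Theorem 3.1: upper bound

We may assume that $(p\ell^{11}+s\ell)/n$ is below a small constant, since $\mathcal R\le1$ for any $[0,1]$-valued estimate. Put $\delta_n=\sqrt{p+s}\,\epsilon$. Condition on the first three parts of the data, on the event of Lemma 4.4. Its complement contributes at most $1/n$. Whenever a step below is undefined, output $1/2$.

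*Step 1: a working model.* For $j\le p_1$ put $\mu_j^y=\hat\Lambda^1_j-\Lambda_j^y$ and $\hat\mu_j=\hat\Lambda_j^1-\hat\Lambda_j^2$. Set the other coordinates of these vectors to zero. Replace the latent vector of the new subject by $Z+\mu^Y$, and still call it $Z$. It has law $P^y=N(\mu^y,\Sigma^y)$ in group $y$, and both groups now use the known thresholds $\hat\Lambda^1_j$.

Let $\xi=(X_1,\dots,X_{p_1},Z_{p_1+1},\dots,Z_p)$. This carries the same information about $Y$ as $X$. Fixing $\xi$ confines $Z$ to a product $K(\xi)$ of half-lines and points.

With $\bar\Omega=(\bar\Sigma^1)^{-1}$ and $h=(\hat\Sigma^2)^{-1}\hat\mu$, define
$$q(z)=-\tfrac12z^\top\hat\Delta z+h^\top z,\qquad Q_t(dz)\propto e^{-z^\top\bar\Omega z/2+tq(z)}dz\quad(0\le t\le1).$$
By Lemma 4.4 and (C1), $|h|+\|\hat\Delta\|_F\le C$. The precision matrix of $Q_t$ is within $C\delta_n$ of $(1-t)\Omega^1+t\Omega^2$ in Frobenius norm, so its spectrum lies in $[1/(2M),2M]$. The means of $Q_0$ and $Q_1$ are within $C\delta_n$ of $\mu^1$ and $\mu^2$. Hence
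$$\mathrm{KL}(P^1\|Q_0)+\mathrm{KL}(P^2\|Q_1)\le C\delta_n^2.\tag{7}$$

Let $\bar r(\xi)$ be the log likelihood ratio of $\xi$ under $Q_1$ against $Q_0$, and let $\bar\eta=1/(1+e^{-\bar r})$. Apply data processing and the chain rule to the law of $(\xi,Y)$. Pinsker's inequality then gives
$$E\{\eta(X)-\bar\eta(\xi)\}^2\le C\delta_n^2.\tag{8}$$
Write $E_t$ for expectation under $Q_t$. Differentiation in $t$ gives the path sampling identity (Gelman and Meng, 1998)
$$\bar r(\xi)=\int_0^1\{E_t(q\mid\xi)-E_tq\}\,dt.\tag{9}$$

*Step 2: regularity.* Put $m_t(\xi)=E_t(Z\mid\xi)$, $w_t=1+|\nabla q(m_t)|$ and $w=\sup_tw_t$. By (5), $\operatorname{Cov}_t(Z\mid\xi)\preceq CI$. Since $\nabla q$ is affine, a second use of (5) gives
$$\operatorname{Var}_t(q\mid\xi)\le C\{|\nabla q(m_t)|^2+\|\hat\Delta\|_F^2\}\le Cw_t^2.\tag{10}$$
In the same way, $\operatorname{Var}_tq\le C$. It follows that $|\partial_tm_t|=|\operatorname{Cov}_t(Z,q\mid\xi)|\le Cw_t$. Gronwall's inequality yields $w\le C\min(w_0,w_1)$.

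Moving the continuous coordinates of $\xi$ tilts the conditional law of the other coordinates linearly. By (6), $m_t$ and $w$ are therefore $C$-Lipschitz in the continuous coordinates. The gradient of $\bar r$ in these coordinates is a subvector of $\nabla q(m_1)-\bar\Omega(m_1-m_0)$, so its norm is at most $Cw$.

Under $Q_t$, the vector $\nabla q(Z)$ is Gaussian with bounded mean squared norm, so $E_t\exp(c|\nabla q|^2)\le C$. Jensen's inequality gives $Q_t(w>C\sqrt\ell)\le1/n$ for $t=0,1$. Any two laws satisfy $P(\mathcal A)\le2Q(\mathcal A)+2\,\mathrm{KL}(P\|Q)$, by comparison with the Hellinger distance. With (7), this gives $P^y(w>C\sqrt\ell)\le C\delta_n^2$.

Let $\hat\xi$ be $\xi$ with its continuous coordinates replaced by the scores of Lemma 4.5. Then $E|\hat\xi-\xi|^2\le Cp\ell^2/n$. The event
$$\mathcal G=\{w(\xi)\le C\sqrt\ell,\ |\hat\xi-\xi|\le1\}$$
fails with probability at most $C(\delta_n^2+p\ell^2/n)$. On $\mathcal G$ we have $w\le C\sqrt\ell$ along the segment from $\xi$ to $\hat\xi$. Hence
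$$E[\{\bar r(\hat\xi)-\bar r(\xi)\}^2;\mathcal G]\le Cp\ell^3/n.\tag{11}$$

*Step 3: evaluating (9).* Condition also on part four and on the new subject, with $\mathcal G$ holding. Pair the observations in part five of group 1. Divide the pairs into $\lceil C\ell\rceil$ batches of size $N\asymp n/\ell$. Let $L=\lfloor cn/(p\ell^{10})\rfloor$; our initial assumption gives $L\ge\ell$.

In each batch, apply Theorem 2.3 to the $2L$ laws
$$Q_{i/L}(\cdot\mid\hat\xi)\quad\text{and}\quad Q_{i/L},\qquad i=1,\dots,L.$$
Its hypotheses hold with $D=D^1$, $R=R^1$, $A_i=(i/L)\hat\Delta$, $h_i=(i/L)h$, the sets $K(\hat\xi)$ or $\mathbb R^p$, and $b=Cp\ell$. The total variation error is at most $CpL\ell^{10}/n\le1/8$. From the outputs $Z^{[i]}$ and $\tilde Z^{[i]}$, compute
$$\frac1L\sum_{i=1}^L\{q(Z^{[i]})-q(\tilde Z^{[i]})\}.$$

For exact draws, (10) bounds the variance by $C\ell/L$. The mean is a Riemann sum for (9) at $\hat\xi$. Its integrand has derivative $\operatorname{Var}_t(q\mid\hat\xi)-\operatorname{Var}_tq$, so the bias is at most $C\ell/L$. Each batch therefore estimates $\bar r(\hat\xi)$ within $C\sqrt{\ell/L}$ with probability at least $3/4$. The batches are conditionally independent, so their median $\hat r$ does so with probability at least $1-1/n$.

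Set $\hat\eta=1/(1+e^{-\hat r})$. The logistic function is bounded and Lipschitz. Combining this step with (8) and (11),
$$\mathcal R(\hat\eta)\le C\Big(\delta_n^2+\frac{p\ell^3}n+\frac\ell L+\frac1n\Big)\le C\,\frac{p\ell^{11}+s\ell}n.\qquad\square$$

## Proof of Theorem 3.1: lower bound

We apply Lemma 4.6 to two families, both with zero thresholds. For a standard normal $Z_j$, put $T_j=E(Z_j\mid X_j)$. This equals $\sqrt{2/\pi}\operatorname{sgn}(Z_j)$ for a binary variable and $Z_j$ for a continuous one.

*The term $p$.* Let $d=p-3$, $\rho=1/10$, $\sigma^2=1-2\rho^2$ and $a\le1/10$, and let each $g_j$ be the identity. Take $W=(Z_4,\dots,Z_p)$ and $e_1,e_2,e_3$ independent and standard Gaussian. In group $y$, set
$$Z_1=a\,v^\top W+\sqrt{1-a^2}\,e_1,\qquad Z_2=e_2,\qquad Z_3=(-1)^y\rho(Z_1-Z_2)+\sigma e_3.$$
All variances equal one, and $\|\Sigma^y-I\|\le a+\sqrt2\rho+a\rho<1/2$. The only nonzero upper triangular entries of $\Delta$ are $\Delta_{23}=-\Delta_{13}=2\rho/\sigma^2$. Thus (C1)–(C3) hold, and $\Delta$ does not depend on $v$.

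A latent vector has divergence $-\frac12\log(1-a^2)$ from the model with $a=0$. Condition (i) therefore holds even if the latent training vectors are observed.

Let $\mathcal X_0=\{X_1=X_2=X_3=1\}$, and let $\nu$ be the law of $(X_4,\dots,X_p)$. Define
$$\chi(t)=2\Phi(\rho t/\sigma)-1,\qquad \psi(z)=I(z>0)\,E\{\chi(z-e_2)I(e_2>0)\}.$$
On $\mathcal X_0$, the $\nu$-density of $(2\eta-1)dP_X$ is $\frac12E\{\psi(Z_1)\mid X_4,\dots,X_p\}$.

The function $\chi$ is odd and strictly increasing. Exchanging $e_1$ and $e_2$ shows that $E\psi(e_1)=0$, and that
$$c_1=E\{e_1\psi(e_1)\}=\tfrac12E\{(e_1-e_2)\chi(e_1-e_2)I(e_1>0,e_2>0)\}\in(0,1].$$
By Mehler's formula, $E\{\psi(Z_1)\mid W\}$ is within $a^2$ of $ac_1v^\top W$ in $L^2$. Now condition on $X_4,\dots,X_p$. This gives the approximation in (ii), with $T=\frac{c_1}2(T_4,\dots,T_p)^\top$.

The $T_j$ are independent and centred, with variances at most one. Conditioning on their signs and using Khintchine's inequality gives $E|v^\top T|\ge c$. Lemma 4.6 yields $\mathcal E^*\ge c\min\{1,\sqrt{p/n}\}$, including the last assertion of the theorem.

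*The term $s$.* Fix a bipartite graph on the $p$ nodes with $d=\min\{s,\lfloor p^2/4\rfloor\}\ge s/3$ edges. Let $A$ be the symmetric matrix with entries $v_{jk}$ on these edges and zeros elsewhere. In group $y$, draw a centred Gaussian vector with precision matrix $I-(-1)^yaA$. Observe the signs of its first $p_1$ coordinates and the values of the others.

The two covariance matrices are conjugate by a diagonal sign matrix, so they have the same diagonal. Standardization can therefore be absorbed in functions $g_j$ common to both groups. As $\|A\|_F=\sqrt2$, conditions (C1)–(C3) and (i) hold for small $a$.

Under $N(0,I)$, the variable $z^\top Az/2$ is centred and uniformly subexponential. By Taylor's formula, the likelihood ratio of group $y$ against $N(0,I)$ is within $Ca^2$ of $1+(-1)^ya\sum v_{jk}z_jz_k$ in $L^1$, where the sum runs over the edges. Let $\nu$ be the law of $X$ under $N(0,I)$, and let $T=(T_jT_k)$ be indexed by the edges. Conditioning on $X$ gives the approximation in (ii) on the whole sample space.

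The entries of $T$ are orthogonal, with variances at most one. Conditioning on signs reduces the bound $E|v^\top T|\ge c$ to the case of a quadratic form in independent signs. There it follows from Hölder's inequality and Bonami's inequality $\|f\|_{L^4}\le3\|f\|_{L^2}$. Lemma 4.6 yields $\mathcal E^*\ge c\min\{1,\sqrt{s/n}\}$.

The larger of the two bounds gives the first inequality in (1). The middle inequality is (0). □

## Proofs of the remaining theorems

*Theorem 2.1* is the case $p_1=p$ of Theorem 3.1. The procedure constructed there does not use $s$.

*Theorem 2.2.* Assume again that $p\ell^{11}/n$ is small. Use $P^1$ and $Q_0$ from Step 1 of the upper bound; these require only Lemma 4.4(a) and (b). We have $\mathrm{KL}(P^1\|Q_0)\le Cp\ell/n$. By the chain rule and Pinsker's inequality, the regression functions under the two laws differ by at most $Cp\ell/n$ in mean square.

Repeat Step 3 with $L$ draws from $Q_0(\cdot\mid X_O)$. Threshold each draw at $\hat\Lambda^1$ and average the values of $\varphi$. The median over batches is within $C/\sqrt L$ of the regression function under $Q_0$, with probability at least $1-1/n$. □

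*Theorem 1.1.* Constants here also depend on $s$, and we may assume that $\epsilon$ is small. Let $\tilde\Delta$ minimize $|\tilde\Sigma^1A\tilde\Sigma^2-\tilde\Sigma^1+\tilde\Sigma^2|_\infty$ over symmetric $A$ with $\|A\|_F\le M$ and at most $s$ nonzero upper triangular entries. Put $H=\tilde\Delta-\Delta$. Lemma 4.4(a) gives $|\Sigma^1H\Sigma^2|_\infty\le C\epsilon$. Hence
$$M^{-2}\|H\|_F^2\le\langle H,\Sigma^1H\Sigma^2\rangle\le C\epsilon|H|_1\le C\epsilon\|H\|_F,$$
which proves the first claim.

If $p_1=0$, the log odds equal $\frac12\log\det(I+\Sigma^1\Delta)-\frac12Z^\top\Delta Z$. Substitute $\tilde\Sigma^1$, $\tilde\Delta$ and the scores $\hat Z_j$. Only the at most $4s$ nodes touched by $\Delta$ or $\tilde\Delta$ enter, and this set is independent of part four.

The determinant is a polynomial in boundedly many entries and is at least $M^{-4s}$, so its logarithm changes by at most $C\epsilon$. Except with probability $C/n$, the relevant coordinates satisfy $Z_j^2\le C\ell$. On that event, Lemma 4.5 bounds the mean squared change in the quadratic form by $C\ell^3/n$. Applying the logistic function finishes the proof. □
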